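# A Cost Threshold for Monotone Optimal Control of Multi-Virus Infection and Information Spreading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Susceptible-Warned-Infected-Recovered-Susceptible (SWIRS) model couples the spread of competing viruses with the spread of warnings about them. Its optimal controls were claimed to be non-increasing in time for all concave or strictly convex control costs. We show that this claim is false and give an explicit cost condition, independent of the time horizon, under which monotonicity holds. We assume that full treatment can stop each virus, that immunity is lost fast enough compared with the effect of a warning, and that the initial infection is small. If an explicit cost ratio is below one, all optimal treatments are non-increasing, for any number of viruses and without convexity or concavity of the costs. If information is sufficiently cheap, the warning control is non-increasing too, and an optimal control exists. For convex infection costs, a linear recovery benefit, moderate superinfection and weak warnings, the constant one cannot be increased. A version with non-sharp constants holds on strongly connected networks of clusters under common controls.

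## 1. Introduction

Several malicious programs often circulate in the same network and compete for the same devices. An operator can respond by cleaning infected devices and by warning healthy ones. Both actions are costly, and the protection they give expires.

Scheduling these actions is an optimal control problem. Its solution is especially useful when it is monotone, that is, when effort is greatest at the start and is never raised again. With concave control costs, such a policy is described by one stopping time per control.

Taynitskiy, Gubar, Fedyanin, Petrov and Zhu (2020) introduced the two-virus SWIRS model for this problem. Their main result, Proposition 3, states that optimal controls always decrease from 1 to 0, in one jump for concave costs and through intermediate values for strictly convex costs. The proof infers monotonicity of the switching functions from their signs and their terminal derivatives, which is not sufficient. The goal of this work is to determine when the conclusion is true.

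The closest rigorous results concern other models. Khouzani et al. (2011) and Eshghi et al. (2016) proved threshold structure for patches that permanently immunize susceptible nodes against one virus. Switching structure is also known for time-optimal SIR problems (Bolzoni et al., 2017; Park et al., 2026) and for meta-population vaccination with linear costs (Moschen and Aronna, 2025). Maitra et al. (2025) give conditions for bang-bang vaccination under reinfection. Two-virus control models are surveyed by Gubar and Taynitskiy (2021). We know of no earlier valid monotonicity theorem, uniform in the horizon, that combines several viruses, warnings and loss of immunity.

In this paper we prove three results.

- **Sufficiency (Theorem 1).** Under two conditions on the rates, an explicit inequality $\Theta<1$ makes every optimal treatment non-increasing, for small initial infection and every horizon. The control costs may have any shape. A further inequality gives the same conclusion for the warning control.
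- **Sharpness (Theorem 2).** Suppose that infection costs are convex, the recovery benefit is linear, and superinfection is no faster than infection. Above the threshold, the claimed structure fails for weak warnings, initial states with few infected or recovered nodes, and long horizons. This holds everywhere above the threshold for smooth strictly convex treatment costs with zero initial slope, and in an explicit band for concave ones.
- **Networks (Theorem 3).** Sufficiency extends, with stronger conditions on the constants, to strongly connected networks under common controls.

We analyse the adjoint system backwards from the terminal time, as Eshghi et al. do. Here that argument needs an upper bound on the switching functions that is uniform in the horizon. We obtain it by offering the operator a fictitious emergency treatment at a fixed price and proving that it is never bought. This is a form of exact penalization (see Clarke, 1983).

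Section 2 contains the model and Theorems 1 and 2. Section 3 treats networks, Section 4 evaluates the conditions in examples, and Section 5 concludes.

## 2. Deterministic population model

### 2.1 Model formulation

Let $S,W,I_1,\dots,I_n$ and $R=1-S-W-\sum_qI_q$ be the fractions of susceptible, warned, infected and recovered nodes. The indices $q,j$ run over the $n\ge1$ viruses, and the index $0$ refers to warnings. The dynamics are

$$
\begin{aligned}
\dot S&=-(kW+u_0+\Lambda)S+\gamma R,\\
\dot W&=(kW+u_0)S-(\Lambda^W+\sigma_0)W,\\
\dot I_q&=\Big(\beta_qS+\beta_q^WW+\sum_j\varepsilon_{qj}I_j-\sigma_q-u_q\Big)I_q,
\end{aligned}\tag{1}
$$

where $\Lambda=\sum_q\beta_qI_q$ and $\Lambda^W=\sum_q\beta_q^WI_q$.

The rates $k,\gamma,\beta_q,\sigma_0,\dots,\sigma_n$ are positive, $0\le\beta_q^W\le\beta_q$, and the superinfection rates satisfy $\varepsilon_{qj}=-\varepsilon_{jq}$. The controls $u_0,\dots,u_n$ are measurable with values in $[0,1]$, and statements about them hold up to null sets. The simplex of non-negative fractions is invariant. Throughout, the initial state satisfies $S^0\ge1/2$ and $I_q^0>0$.

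The model of Taynitskiy et al. is the case $n=2$, $\varepsilon_{21}=\varepsilon$, with their index $3$ written as $0$.

Define

$$
r_q=\max\{\beta_q,\max_j\varepsilon_{qj}\}-\sigma_q,\qquad
s=\max\{\sigma_0,\ \max_q(\beta_q-\beta_q^W)-\sigma_0\}.
$$

Thus $r_q$ bounds the growth rate of virus $q$, and $s$ measures how much a warning changes the fate of a node:

$$
\dot I_q\le(r_q-u_q)I_q,\qquad |\sigma_0+\Lambda^W-\Lambda|\le s,\qquad \beta_q-\beta_q^W\le2s.\tag{2}
$$

**Lemma 1.** *Let $b=1+k+\max_q\beta_q$ and $\sigma=\min_{0\le i\le n}\sigma_i$. For all $t$,*

$$
S(t)\ge S_*:=\frac{\gamma\sigma}{(\gamma+b)(2\sigma+b)}.
$$

*This remains true if the treatments $u_1,\dots,u_n$ are allowed to exceed $1$.*

*Proof.* The sum $U=S+R$ satisfies $\dot U\ge\sigma(1-U)-bU$ and $U(0)\ge1/2$, so $U\ge\sigma/(2\sigma+b)$. Now use $\dot S\ge\gamma U-(\gamma+b)S$ and $S^0\ge S_*$. ∎

### 2.2 Optimal control of epidemics

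The problem is to minimize

$$
J=\int_0^T\Big(\sum_qf_q(I_q)-L(W)-g(R)+\sum_{i=0}^nh_i(u_i)\Big)dt.\tag{3}
$$

The functions $f_q,L,g$ are $C^1$, non-decreasing and zero at $0$. For each such function $F$, we write $\underline F$ and $\bar F$ for the minimum and maximum **of its derivative**. We assume $\underline f_q>0$. The control costs $h_i$ are Lipschitz, with $h_i(0)=0$ and $h_i(u)>0$ for $u>0$.

Let $\hat h_i$ be the convex envelope of $h_i$ on $[0,1]$. The *convexified problem* has $\hat h_i$ in place of $h_i$. Since (1) is affine in the controls and has bounded states, two classical facts apply (Cesari, 1983).

- By Filippov's existence theorem, the convexified problem has an optimal control.
- By the relaxation theorem, both problems have the same infimum.

In particular, every optimal control for (3) is optimal for the convexified problem.

We apply Pontryagin's principle to the convexified problem. The endpoint is free, so the Hamiltonian to be minimized is the running cost plus $\lambda_S\dot S+\lambda_W\dot W+\sum_q\lambda_q\dot I_q$, and all adjoint functions vanish at $T$. Put

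$$
p=\lambda_S,\qquad d=\lambda_S-\lambda_W,\qquad \varphi_0=Sd,\qquad\varphi_q=\lambda_qI_q .
$$

For almost every $t$,

$$
u_i(t)\in\arg\max_{0\le u\le1}\{\varphi_i(t)u-\hat h_i(u)\},\qquad i=0,\dots,n.\tag{4}
$$

The adjoint system takes the form

$$
\begin{aligned}
-\dot p&=\rho-(\Lambda+\gamma)p-Y,\\
-\dot d&=\psi-(\sigma_0+\Lambda^W+kW+u_0-kS)d,\\
-\dot\varphi_q&=I_qz_q,
\end{aligned}\tag{5}
$$

where

$$
\begin{aligned}
\rho&=g'(R)+\sum_q\beta_q\varphi_q,\qquad Y=(kW+u_0)d,\\
\psi&=L'(W)+\sum_q(\beta_q-\beta_q^W)\varphi_q+(\sigma_0+\Lambda^W-\Lambda)p,\\
z_q&=f_q'(I_q)+g'(R)-(\beta_qS+\beta_q^WW+\gamma)p+\beta_q^WWd-\sum_j\varepsilon_{qj}\varphi_j .
\end{aligned}\tag{6}
$$

The treatment rates do not appear in (5)–(6).

The relevant marginal prices are the one-sided derivatives

$$
\eta_0=\hat h_0'(1-),\qquad
\eta_q=\begin{cases}\hat h_q'(r_q+),&0\le r_q<1,\\0,&r_q<0.\end{cases}
$$

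Write $\eta=(\eta_1,\dots,\eta_n)$, and set $\hat h_q'(0-)=0$. For $w\in[0,1]$, condition (4) gives

$$
d<0\Rightarrow u_0=0,\qquad \varphi_0>\eta_0\Rightarrow u_0=1,\qquad
\varphi_q>\hat h_q'(w-)\Rightarrow u_q\ge w.\tag{7}
$$

### 2.3 Structure of optimal control

Assume $s<\gamma$, and write $y^\pm=\max\{\pm y,0\}$. For $x\in[0,\infty)^n$ define

$$
K=\frac{(1+k)\eta_0}{S_*},\qquad a(x)=\max\{\bar g,\bar L\}+\sum_q\beta_qx_q,
$$

$$
P(x)=\frac{\max\{K,a(x)\}}{\gamma-s},\qquad E(x)=\underline L-sP(x),\qquad
M_{qj}=\beta_j\Big(1+\frac{\beta_q}\gamma\Big)+\varepsilon_{qj},
$$

and

$$
\begin{aligned}
C_q(x)&=\Big(1+\frac{\beta_q}\gamma\Big)\bar g-\underline g+\sum_jM_{qj}^+x_j
+\Big(1+\frac{\beta_q}\gamma+\frac{\beta_q^W}k\Big)E(x)^-,\\
Z_q(x)&=\bar f_q+\bar g+(\beta_q+\gamma+\beta_q\gamma)P(x)+\sum_j|\varepsilon_{qj}|x_j .
\end{aligned}
$$

The cost ratio is

$$
\Theta=\max_q\frac{C_q(\eta)}{\underline f_q}.
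$$

None of these quantities depends on $T$ or on the initial state.

**Theorem 1.** *Let $s<\gamma$, $r_q<1$ for all $q$, and $\Theta<1$. Fix $x$ with $x_q>\eta_q$ and $C_q(x)<\underline f_q$ for all $q$. Suppose that for each $q$ there is $w_q\in[0,1]$ with $w_q>r_q$ and*

$$
\hat h_q'(w_q-)+\frac{Z_q(x)\,I_q^0}{w_q-r_q}<x_q .\tag{8}
$$

*Condition (8) holds whenever the initial infection is small enough. For every $T>0$, the following statements hold.*

1. *For every optimal control, the functions $\varphi_q$ are strictly decreasing and the treatments $u_1,\dots,u_n$ are non-increasing. Moreover, $\int_0^TI_q\,dt\le x_q/(\underline f_q-C_q(x))$.*
2. *The warning control $u_0$ is also non-increasing if*
$$
(\gamma+\sigma_0)\eta_0<S_*^2E(x).\tag{9}
$$
3. *An optimal control exists if (9) holds or if $h_0$ is convex.*

A suitable $x$ exists by continuity. Condition (8) holds for small $I_q^0$ because $\hat h_q'(w-)\to\eta_q$ as $w\downarrow r_q\ge0$. If $r_q<0$, take $w_q=0$.

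The proof uses an elementary property and an auxiliary lemma.

**Property 1.** If $y$ is absolutely continuous on $[t_*,T]$, $y(T)\le c$, and $-\dot y\le0$ almost everywhere on $\{y>c\}$, then $y\le c$ on $[t_*,T]$. The same holds with all inequalities reversed.

**Lemma 2.** *Let $s<\gamma$. Consider a solution of (1) and (5) with arbitrary bounded non-negative treatments, in which $u_0$ satisfies (4). Suppose $0\le\varphi_q\le x_q$ on $[t_*,T]$ for all $q$. Let $\psi_\pm$ be the maximum of $\psi^\pm$ on this interval. Then, on $[t_*,T]$,*

$$
-\psi_-\le kWd\le Y\le\max\{K,\psi_+\},\tag{10}
$$

$$
|p|\le P(x),\qquad\psi\ge E(x),\qquad z_q\le Z_q(x).\tag{11}
$$

*If all $\varphi_q$ are also non-increasing there, then*

$$
z_q\ge\underline f_q-C_q(x).\tag{12}
$$

*Proof.* From (1) and (5),

$$
-\frac{d}{dt}(Wd)=W(\psi-kWd)-u_0(S+W)d .
$$

Where $kWd<-\psi_-$, we have $u_0=0$ by (7), so the right side is non-negative. Property 1 gives $kWd\ge-\psi_-$. Also $u_0d\ge0$, so $kWd\le Y$.

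Next let $Y_1=(kW+1)d$. Where $Y_1>K$, Lemma 1 gives $\varphi_0>\eta_0$, hence $u_0=1$. On that set,

$$
-\dot Y_1=(kW+1)(\psi-Y_1)-(\sigma_0+\Lambda^W)d .
$$

Property 1 gives $Y_1\le\max\{K,\psi_+\}$. Both $Y$ and $Wd$ are at most $Y_1^+$, so (10) follows.

Let $p_{\max}$ be the maximum of $|p|$ on $[t_*,T]$. By (2) and (6),

$$
0\le\rho\le a(x),\qquad \underline L-sp_{\max}\le\psi\le a(x)+sp_{\max}.
$$

Property 1, applied to the first equation of (5), yields

$$
-\max\{K,\psi_+\}\le\gamma p\le a(x)+\psi_- .
$$

Hence $\gamma p_{\max}\le\max\{K,a(x)\}+sp_{\max}$, that is, $p_{\max}\le P(x)$. It follows that $\psi\ge E(x)$ and $Wd\le\max\{K,\psi_+\}\le\gamma P(x)$. Substitution in (6) completes (11).

Finally, suppose the $\varphi_j$ are non-increasing. Property 1 on $[t,T]$ gives

$$
\gamma p(t)\le\bar g+\sum_j\beta_j\varphi_j(t)+E(x)^- .
$$

Insert this bound and $Wd\ge-E(x)^-/k$ in (6), and use $\beta_qS+\beta_q^WW\le\beta_q$. The resulting coefficient of $\varphi_j(t)$ is $-M_{qj}$. Since $0\le\varphi_j\le x_j$, we obtain (12). ∎

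*Proof of Theorem 1.* Write $Z_q=Z_q(x)$.

**Step I. An auxiliary problem.** Choose $\mu_q$ strictly between the two sides of (8). Then choose $N>1$ so large that

$$
\mu_q+\frac{Z_q}{N-r_q}<x_q\quad\text{for all }q.\tag{13}
$$

Add controls $v_q\in[0,N]$ to the convexified problem: virus $q$ is now treated at rate $u_q+v_q$, and the running cost gains the term $\sum_q\mu_qv_q$.

This auxiliary problem has an optimal control by Filippov's theorem. Fix any such control. It satisfies (4)–(7), and

$$
v_q=N\ \text{ where }\varphi_q>\mu_q,\qquad v_q=0\ \text{ where }\varphi_q<\mu_q .
$$

**Step II. The switching functions decrease.** The inequalities

$$
z_q>0,\qquad\varphi_q<x_q\qquad(q=1,\dots,n)\tag{14}
$$

hold at $T$, and the functions involved are continuous. Let $t_*<T$ be the infimum of the times $t\ge0$ such that (14) holds on $[t,T]$.

On $[t_*,T]$, each $\varphi_q$ is decreasing and lies in $[0,x_q]$. Lemma 2 therefore gives

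$$
0<\underline f_q-C_q(x)\le z_q\le Z_q\quad\text{on }[t_*,T].\tag{15}
$$

Suppose $\varphi_q(t_*)>\mu_q$, and let $\tau$ be the time at which $\varphi_q=\mu_q$. On $[t_*,\tau)$ we have $v_q=N$, so $I_q(t)\le e^{-(N-r_q)(t-t_*)}$ by (2). By (13),

$$
\varphi_q(t_*)=\mu_q+\int_{t_*}^\tau I_qz_q\,dt\le\mu_q+\frac{Z_q}{N-r_q}<x_q .
$$

If instead $\varphi_q(t_*)\le\mu_q$, then again $\varphi_q(t_*)<x_q$. So (14) holds at $t_*$, and continuity forces $t_*=0$.

**Step III. The added controls are not used.** Put $\xi_q=\hat h_q'(w_q-)$. By Step II, the set $\{\varphi_q>\xi_q\}$ is an initial interval, possibly empty. On it $u_q\ge w_q$, so $I_q(t)\le I_q^0e^{-(w_q-r_q)t}$. Hence

$$
\varphi_q(t)\le\varphi_q(0)\le\xi_q+\frac{Z_qI_q^0}{w_q-r_q}<\mu_q ,
$$

and $v_q\equiv0$.

Thus the auxiliary and convexified problems have the same minimum. *Every* optimal control of the convexified problem, completed by $v=0$, is then optimal for the auxiliary problem. So (14) and (15) hold on $[0,T]$ for all of them.

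A larger value of $\varphi_i$ in (4) cannot have a smaller maximizer, so each $u_q$ is non-increasing. Integrating $-\dot\varphi_q=I_qz_q$ gives the bound on $\int I_q$. This proves statement 1.

**Step IV. Warnings and existence.** Under (9), we have $\psi\ge E(x)>0$, so $d\ge0$ by (5). Equations (1) and (5) show that $\varphi_0$ is $C^1$ and

$$
-\dot\varphi_0=S\psi-\Big(\sigma_0+\Lambda^W-\Lambda-kS+\frac{\gamma R}S\Big)\varphi_0
\ge S_*E(x)-\frac{\gamma+\sigma_0}{S_*}\varphi_0 .\tag{16}
$$

The right side is positive whenever $\varphi_0\le\eta_0$. So $\varphi_0>\eta_0$ on an initial interval, possibly empty, where $u_0=1$. After that interval, $\varphi_0$ decreases strictly. This proves statement 2.

The functions $\varphi u-h_i(u)$ and $\varphi u-\hat h_i(u)$ have the same maximum on $[0,1]$. Hence $h_i=\hat h_i$ at the maximizer in (4) whenever that maximizer is unique. Uniqueness fails for at most countably many values of $\varphi$.

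Strict monotonicity of $\varphi_q$ therefore gives $h_q(u_q)=\hat h_q(u_q)$ almost everywhere. The same holds for $i=0$ under (9), and trivially if $h_0$ is convex. In these cases a minimizer of the convexified problem also minimizes (3). ∎

#### Concave control costs

If $h_i$ is concave, then $\hat h_i(u)=h_i(1)u$. Under the hypotheses of Theorem 1, together with (9) when $i=0$, there is $t_i\in[0,T)$ such that

$$
u_i(t)=\begin{cases}1,&0\le t<t_i,\\0,&t_i<t\le T.\end{cases}\tag{17}
$$

#### Strictly convex control costs

If $h_i$ is $C^1$ and strictly convex, the same hypotheses give times $0\le t_i\le t_i'\le T$ such that

$$
u_i(t)=\begin{cases}1,&0\le t<t_i,\\(h_i')^{-1}(\varphi_i(t)),&t_i<t<t_i',\\0,&t_i'<t\le T.\end{cases}\tag{18}
$$

The control is continuous, and it decreases strictly in the middle phase. The times may depend on $i$, and phases may be empty. For example, $t_q=0$ if $x_q\le h_q'(1)$.

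### 2.4 Sharpness of the threshold

In this subsection we assume

$$
f_q\text{ convex},\qquad g(R)=\bar gR,\qquad \varepsilon_{qj}\le\beta_q,\qquad r_q=\beta_q-\sigma_q<1
\quad\text{for all }q,j.\tag{19}
$$

Then $\underline f_q=f_q'(0)$ and $M_{qj}=\beta_j-\varepsilon_{jq}+\beta_j\beta_q/\gamma>0$. Put

$$
C_q^0(x)=\frac{\beta_q\bar g}\gamma+\sum_jM_{qj}x_j,\qquad
\Theta_0=\max_q\frac{C_q^0(\eta)}{f_q'(0)} .
$$

Whenever $E(\eta)\ge0$, we have $\Theta=\Theta_0$. The number $\Theta_0$ involves no parameter of the warning process.

Fix $k,\gamma,\beta_q,\sigma_q,\varepsilon_{qj},f_q,g$ and $h_1,\dots,h_n$. The remaining data are $\sigma_0,\beta_q^W,L,h_0$ and the initial state. Call them *$\nu$-small* if

$$
\max\{s,\ \bar L,\ K,\ 1-S^0-W^0\}\le\nu .
$$

**Theorem 2.** *Assume (19) and $\Theta_0>1$. In each case below there is $\nu>0$ such that the conclusion holds for any $\nu$-small data and all sufficiently large $T$, depending on those data.*

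*(a) Let $h_1,\dots,h_n$ be $C^1$ and strictly convex, with $h_q'(0)=0$. Then no optimal control has all of $u_1,\dots,u_n$ non-increasing.*

*(b) Let $h_1,\dots,h_n$ be concave, and put $\rho_*=\bar g+\sum_j\beta_j\eta_j$. Suppose that, for all $q$, $r_q>0$ and*

$$
f_q'(0)\ge C_q^0(\eta)-\delta_q,\qquad
\delta_q=\frac{\beta_qr_q\rho_*}{\gamma(\beta_q+\max_j\varepsilon_{jq})}.\tag{20}
$$

*Then every control whose treatments all have the form (17) satisfies $J\ge\inf J+\kappa T$, where $\kappa>0$ depends only on the fixed data.*

In case (a), optimal controls exist whenever $h_0$ is convex. In case (b), condition (20) holds when the infection costs are only slightly below their critical values. Thus both parts of Proposition 3 of Taynitskiy et al. (2020) fail.

For every $\nu$ there are $\nu$-small data with $s<\gamma$ that satisfy (9) at $x=\eta$. Take $L(W)=\nu W$, then $s$ small, then $h_0$ small. For these data $\Theta=\Theta_0$. Hence **the constant $1$ in the condition $\Theta<1$ cannot be increased**, for either class of control costs.

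Both parts of the proof use $V=1-S-W$ and $I=\sum_qI_q\le V$. By (1) and (2),

$$
\begin{aligned}
\dot V&=-\gamma V+\sum_q\big(\beta_q(1-V)+\gamma\big)I_q+O(\nu),\\
\frac d{dt}\ln I_q&=r_q-\beta_qV+\sum_j\varepsilon_{qj}I_j-u_q+O(\nu).
\end{aligned}\tag{21}
$$

The implied constants, and the constants $C$ below, depend only on the fixed data.

*Proof of (a).* Suppose the statement is false. Then there is a sequence of problems with

$$
\nu\to0,\qquad T\to\infty,\qquad T^{-1}\ln I_q^0\to0,
$$

each having an optimal control with non-increasing treatments. The symbol $o(1)$ refers to this sequence and is uniform in $t$.

**Step I. Bounds on the adjoint functions.** By (4), $u_q$ is a continuous function of $\varphi_q$, and it is positive exactly when $\varphi_q>0$. Since $z_q(T)>0$, it is positive just before $T$. Monotonicity then gives $u_q>0$ and $\varphi_q>0$ on $[0,T)$.

Let $\varphi_{\max}=\max_{q,t}\varphi_q(t)$. By (11), $z_q\le C(1+\varphi_{\max})$. For $w\in(r_q^+,1)$, the set $\{\varphi_q>h_q'(w)\}=\{u_q>w\}$ is an initial interval. Integrating over it and using (2), we get

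$$
\max_t\varphi_q\le h_q'(w)+\frac{C(1+\varphi_{\max})\nu}{w-r_q}.
$$

So $\varphi_{\max}$ is bounded along the sequence. Letting $w\downarrow r_q^+$ gives

$$
\varphi_q\le h_q'(r_q^+)+o(1)=\eta_q+o(1)<h_q'(1).
$$

Therefore $\varphi_q=h_q'(u_q)$ is non-increasing, and $z_q\ge0$.

By (11), $p$ is bounded, so $\psi=O(\nu)$. By (10), $Y$ and $Wd$ are $O(\nu)$ as well. Write $\varphi=(\varphi_1,\dots,\varphi_n)$ and $D_q(t)=f_q'(0)-C_q^0(\varphi(t))$. Then (6) becomes

$$
z_q=D_q+\big(f_q'(I_q)-f_q'(0)\big)+\frac{\beta_q\rho}\gamma V
+\big(\beta_q(1-V)+\gamma\big)\Big(\frac\rho\gamma-p\Big)+o(1).\tag{22}
$$

**Step II. The initial time.** By (5),

$$
p(t)=\int_t^T(\rho-Y)(\tau)\exp\Big(-\int_t^\tau(\Lambda+\gamma)\Big)d\tau .
$$

Since $\rho$ is non-negative and non-increasing, $p\le\rho/\gamma+o(1)$.

On every bounded time interval, $I_q\le\nu e^t\to0$. Hence $\Lambda\to0$ and $\rho(t)-\rho(0)\to0$ there. Dominated convergence gives $p(0)=\rho(0)/\gamma+o(1)$.

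Now $z_q(0)\ge0$ and (22) give $D_q(0)\ge-o(1)$. The function $D_q$ is non-decreasing because $M_{qj}>0$. Thus

$$
D_q(t)\ge-o(1)\quad\text{for all }t.\tag{23}
$$

**Step III. A monotone optimum must suppress every virus.** We have $C_q^0(\varphi)\le C\rho$. Where $\rho\le f_q'(0)/(2C)$, the first term of (22) is at least $f_q'(0)/2$. Elsewhere, the third term is at least a fixed positive multiple of $V$. All terms of (22) are at least $-o(1)$. Hence $z_q\ge cV-o(1)$ for some fixed $c>0$, and

$$
\sum_q\varphi_q(0)=\int_0^T\sum_qI_qz_q\,dt\ge c\int_0^TI^2dt-o(T).
$$

The left side is bounded, so the time average of $I$ tends to $0$. By the first equation of (21), so does the time average of $V$.

The second equation of (21), with $I_q(T)\le1$, shows that the time average of $u_q$ is at least $r_q-o(1)$. By monotonicity, $u_q(0)\ge r_q^+-o(1)$, so $\varphi_q(0)\to\eta_q$. Then (23) gives $C_q^0(\eta)\le f_q'(0)$ for every $q$. This contradicts $\Theta_0>1$. ∎

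*Proof of (b).* Here $\hat h_q(u)=\eta_qu$. We remove the controls from the cost by extracting a total derivative, a classical device for problems linear in the control (see Spence and Starrett, 1975).

Use the second equation of (21) to eliminate $u_q$, and the first to eliminate the resulting term $-\rho_*V$. Since $L$ and $\hat h_0$ are $O(\nu)$, the convexified running cost equals

$$
\sum_q\eta_qr_q+\sum_qQ_q+\frac d{dt}\Big(\frac{\rho_*}\gamma V-\sum_q\eta_q\ln I_q\Big)+O(\nu),\tag{24}
$$

where

$$
Q_q=f_q(I_q)-C_q^0(\eta)I_q+\frac{\beta_q\rho_*}\gamma VI_q .
$$

Below, $C'$ may depend on the initial state but not on $T$.

**Step I. Policies of the form (17).** By (2), $\int_0^{t_q}I_q\,dt\le1/(1-r_q)$. After $t_q$, equation (21) gives

$$
\dot I_q\ge r_qI_q-(\beta_q+\max_j\varepsilon_{jq})VI_q-C\nu .
$$

Integrating, and using $I_q\le1$, we get

$$
\frac{\beta_q\rho_*}\gamma\int_{t_q}^TVI_q\,dt\ge\delta_q\int_{t_q}^TI_q\,dt-C-C\nu T .
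$$

By convexity of $f_q$ and (20), $\int_0^TQ_q\,dt\ge-C-C\nu T$. Since $\ln I_q(T)\le0$, formula (24) yields

$$
J\ge\Big(\sum_q\eta_qr_q-C\nu\Big)T-C'.\tag{25}
$$

**Step II. A cheaper policy.** Number the viruses so that $f_1'(0)<C_1^0(\eta)$. Fix a small level $\zeta>0$, and let $\nu<\zeta$. Take $u_0=0$. Leave virus 1 untreated until $I_1=\zeta$, and then hold it at that level. Hold every other $I_q$ at $I_q^0$.

Along this trajectory $I\le2\zeta$, so $V\le C\zeta$ by (21). For small $\zeta$, the untreated growth rate of each virus stays in $[r_q/2,r_q]\subset(0,1)$. The holding controls are therefore admissible, and $I_1$ reaches $\zeta$ in a time independent of $T$. From then on,

$$
\sum_qQ_q\le f_1(\zeta)-C_1^0(\eta)\zeta+C\zeta^2+C\nu .
$$

Fix $\zeta$ so small that the first three terms have a negative sum, and call this sum $-3\kappa$. Since $I_q(T)\ge I_q^0$, formula (24) and the relaxation theorem give

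$$
\inf J\le\Big(\sum_q\eta_qr_q-3\kappa+C\nu\Big)T+C'.
$$

Comparison with (25) proves the claim for small $\nu$ and large $T$. ∎

## 3. SWIRS model on a meta-population network

Consider $m$ clusters, indexed in this section by $i,l$. Warnings and viruses travel along non-negative matrices $A$ and $B$, whose row sums are normalized to be at most $1$. Assume that $B$ is irreducible. The same controls act in all clusters:

$$
\begin{aligned}
\dot S_i&=-(k(AW)_i+u_0+\Lambda_i)S_i+\gamma R_i,\\
\dot W_i&=(k(AW)_i+u_0)S_i-(\Lambda_i^W+\sigma_0)W_i,\\
\dot I_{qi}&=\Big(\beta_qS_i+\beta_q^WW_i+\sum_j\varepsilon_{qj}^+I_{ji}\Big)(BI_q)_i
-\Big(\sigma_q+u_q+\sum_j\varepsilon_{jq}^+(BI_j)_i\Big)I_{qi}.
\end{aligned}\tag{26}
$$

Here $\Lambda_i=\sum_q\beta_q(BI_q)_i$ and $\Lambda_i^W=\sum_q\beta_q^W(BI_q)_i$. Initially $S_i^0\ge1/2$, and each virus is present in at least one cluster.

The cost is (3), with $f_q,L,g$ defined on $[0,m]$ and evaluated at the sums over clusters. Lemma 1 and the bound $|\sigma_0+\Lambda_i^W-\Lambda_i|\le s$ hold in each cluster, with the same proofs.

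Let $\varrho(B)$ be the spectral radius of $B$, and let $\pi$ be its left Perron vector, scaled so that $\min_i\pi_i=1$. In this section put

$$
r_q=\varrho(B)\max\{\beta_q,\max_j\varepsilon_{qj}\}-\sigma_q,
$$

and define $\eta_q$ from this $r_q$. Then

$$
\frac d{dt}(\pi\cdot I_q)\le(r_q-u_q)\,\pi\cdot I_q.\tag{27}
$$

Let $c=\max_q(\beta_q+\sigma_q)+\max_{q,j}\varepsilon_{qj}$. Let $\omega>0$ be the smallest entry of the matrices $\exp(\beta_qS_*B)$. Define

$$
\Gamma=e^{2c}\max\{m,1/\omega\},\qquad \Gamma_q=3\Gamma\bar f_q/\underline f_q,\qquad\theta=m(1+k)^2,
$$

$$
\tilde a(x)=a(\Gamma_1x_1,\dots,\Gamma_nx_n),\qquad
\tilde P(x)=\frac{\theta\max\{K,\tilde a(x)\}}{\gamma-\theta s},\qquad
\tilde E(x)=\underline L-s\tilde P(x),
$$

$$
\tilde C_q(x)=\bar g+\big(\gamma+m\beta_q(1+\gamma)\big)\tilde P(x)+\sum_j|\varepsilon_{qj}|\Gamma_jx_j .
$$

**Theorem 3.** *Suppose $\theta s<\gamma$ and $\tilde E(\eta)>0$. Suppose also that $r_q<1$ and $2\tilde C_q(\eta)<\underline f_q$ for all $q$. If the initial infection is below a positive bound independent of $T$, then for every $T$:*

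1. *Every optimal control has non-increasing treatments.*
2. *If $(\gamma+\sigma_0)\eta_0<S_*^2\tilde E(\eta)$, then $u_0$ is also non-increasing.*
3. *An optimal control exists if this last inequality holds or if $h_0$ is convex.*

For example, let $r_q<1$, $2\theta s<\gamma$ and $L$ be linear. All the conditions hold if the slope of $L$ is large enough and the $f_q$ are then multiplied by a large enough factor.

*Proof.* Choose $x>\eta$ so close to $\eta$ that the strict inequalities assumed at $\eta$ hold at $x$. Require (8) with $Z_qI_q^0$ replaced by $\frac32\bar f_q\,\pi\cdot I_q^0$. Form the auxiliary problem as in Theorem 1, with $Z_q$ in (13) replaced by $\frac32\bar f_q\sum_i\pi_i$. Fix any optimal control of that problem.

**Step I. The adjoint system.** Write the last line of (26), with the added controls, as $\dot I_q=(G_q(t)-u_q-v_q)I_q$. Define $p_i,d_i$ in each cluster as before, and put

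$$
\varphi_0=\sum_iS_id_i,\qquad\varphi_q=\lambda_q\cdot I_q,\qquad\alpha_{qi}=\lambda_{qi}(BI_q)_i .
$$

Condition (4) holds, and

$$
\begin{aligned}
-\dot p_i&=g'+\sum_q\beta_q\alpha_{qi}-(\Lambda_i+\gamma)p_i-(k(AW)_i+u_0)d_i,\\
-\dot d_i&=\psi_i-(\sigma_0+\Lambda_i^W+k(AW)_i+u_0)d_i+k\sum_lA_{li}S_ld_l,\\
-\dot\lambda_q&=z_q+(G_q-u_q-v_q)^{\top}\lambda_q,
\end{aligned}
$$

where

$$
\begin{aligned}
\psi_i={}&L'+\sum_q(\beta_q-\beta_q^W)\alpha_{qi}+(\sigma_0+\Lambda_i^W-\Lambda_i)p_i,\\
z_{ql}={}&f_q'+g'-\gamma p_l-\sum_iB_{il}\big(\beta_qS_ip_i+\beta_q^WW_i(p_i-d_i)\big)\\
&+\sum_j\Big(\varepsilon_{jq}^+\alpha_{jl}-\varepsilon_{qj}^+\sum_iB_{il}\lambda_{ji}I_{ji}\Big).
\end{aligned}
$$

In particular, $-\dot\varphi_q=z_q\cdot I_q$. The inequalities

$$
\varphi_q<x_q,\qquad\psi_i>0,\qquad|z_{ql}-f_q'|<\underline f_q/2\tag{28}
$$

hold at $T$. Let $t_*$ be the infimum of the times from which they hold up to $T$. Their non-strict forms hold on $[t_*,T]$, where we now work.

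**Step II. Comparison between clusters.** Let $\Phi(\tau,t)$ be the transition matrix of $\dot y=G_qy$. Entrywise,

$$
\beta_qS_*B-c\,\mathrm{Id}\le G_q\le cB .
$$

For $0\le\tau-t\le1$, comparison shows that the column sums of $\Phi(\tau,t)$ lie in $[e^{-c},me^c]$. The entries of $\Phi(t+1,t)$ lie in $[\omega e^{-c},e^c]$. Factoring at $t+1$ when $\tau>t+1$, we see that any two column sums of $\Phi(\tau,t)$ have ratio at most $\Gamma$.

Now

$$
\lambda_q(t)=\int_t^Te^{-\int_t^\tau(u_q+v_q)}\,\Phi(\tau,t)^\top z_q(\tau)\,d\tau,
\qquad \tfrac12\underline f_q\le z_{ql}\le\tfrac32\bar f_q .
$$

Hence $0\le\lambda_{qi}\le\Gamma_q\lambda_{ql}$ for all $i,l$. It follows that $0\le\alpha_{qi}\le\Gamma_q\varphi_q\le\Gamma_qx_q$.

**Step III. The warning variables.** In reversed time, the system for $d$ has non-negative off-diagonal coefficients and non-negative sources. So $d_i\ge0$.

Let $\mathcal Y=\sum_i(1+kW_i)d_i$ and $\psi_+=\max_{i,t}\psi_i$. Where $\mathcal Y>K$, we have $\varphi_0>\eta_0$ and $u_0=1$. On that set,

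$$
-\frac d{dt}\sum_id_i\le\sum_i(\psi_i-d_i)+k\varphi_0,\qquad
-\frac d{dt}\sum_iW_id_i\le\sum_iW_i(\psi_i-d_i)-\varphi_0 .
$$

Thus $-\dot{\mathcal Y}\le m(1+k)\psi_+-\mathcal Y$ there. Property 1 gives $(1+k)d_i\le\theta\max\{K,\psi_+\}$.

Let $p_{\max}=\max_{i,t}|p_i|$. Then $\psi_+\le\tilde a(x)+sp_{\max}$, and the equation for $p_i$ gives

$$
\gamma p_{\max}\le\theta\big(\max\{K,\tilde a(x)\}+sp_{\max}\big).
$$

Therefore $|p_i|\le\tilde P(x)$ and $d_i\le\gamma\tilde P(x)$. Substitution yields

$$
\psi_i\ge\tilde E(x)>0,\qquad|z_{ql}-f_q'|\le\tilde C_q(x)<\underline f_q/2 .
$$

**Step IV. Conclusion.** We have $0<-\dot\varphi_q\le\frac32\bar f_q\,\pi\cdot I_q$. Integrating with (27) over the interval where $\varphi_q>\mu_q$ gives $\varphi_q(t_*)<x_q$. So (28) holds at $t_*$, and $t_*=0$.

Integrating over the initial interval where $\varphi_q>\hat h_q'(w_q-)$ gives $\varphi_q(0)<\mu_q$. Hence $v\equiv0$, and every minimizer of the convexified problem has strictly decreasing $\varphi_q$. Finally,

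$$
-\dot\varphi_0\ge\sum_iS_i\psi_i-\sum_i\Big(\sigma_0+\frac{\gamma R_i}{S_i}\Big)S_id_i
\ge S_*\tilde E(x)-\frac{\gamma+\sigma_0}{S_*}\varphi_0 .
$$

This is the bound in (16), so Step IV of Theorem 1 completes the proof. ∎

## 4. Numerical examples

The numbers below come from substitution in the theorems. Take two viruses with

$$
\beta_1=\beta_2=\gamma=k=\tfrac12,\qquad\sigma_1=\sigma_2=\tfrac1{10},\qquad\varepsilon_{21}=\tfrac14,\qquad f_q=c_qI_q,\qquad g=0 .
$$

Let the treatment costs be either $h_q(u)=\frac54u^2$, or concave with $h_q(1)=1$. In both cases $r_q=0.4$ and $\eta_q=1$, so

$$
\Theta_0=\max\Big\{\frac7{4c_1},\ \frac9{4c_2}\Big\}.
$$

**Example I.** Let $\sigma_0=0.1$, $\beta_q^W=0.3$, $L(W)=W$ and $\eta_0\le1/55$. Then $s=0.1$, $S_*=1/110$, $K\le3$ and $E(\eta)\ge1/4$. If $c_1>7/4$ and $c_2>9/4$, optimal treatments are non-increasing for small initial infection and every horizon.

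For $c_1=c_2=5$, take $x=(2,2)$. Then $P=7.5$, $E=1/4$, $C_1=3.5$, $C_2=4.5$ and $Z_q=14.875$. Condition (8) holds for $I_q^0\le0.04$ in the concave case, with $w_q=1$. It holds for $I_q^0\le0.006$ in the quadratic case, with $w_q=0.6$. Condition (9) is much more restrictive here, and holds for $\eta_0\le3\cdot10^{-5}$.

**Example II.** Let $c_2=3$, let the remaining data be $\nu$-small for small enough $\nu$, and let $T$ be large. With quadratic costs, monotonicity fails for every $0<c_1<7/4$. With concave costs, $\delta_1=8/15$. For $73/60\le c_1<7/4$, every policy of the form (17) then exceeds the infimum by an amount proportional to $T$.

## 5. Conclusions

Optimal SWIRS controls are not always monotone. When $s<\gamma$, all $r_q<1$ and the initial infection is small, the inequality $\Theta<1$ guarantees monotone treatment on every horizon. This holds for any number of viruses and for control costs of any shape. Under (19) and weak warnings the threshold is sharp, and a non-sharp version holds on networks.

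Several cases remain open. We do not treat $\Theta=1$ or $s\ge\gamma$, which includes permanent immunity. For strong warnings we prove sufficiency only. We do not claim that condition (9) or the network constants are optimal.
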